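# An Elementary Perspective on the Dynamics of Point Cloud Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang (2020) modeled 3D *point cloud registration with known correspondences* as a rigid body pulled by springs through a viscous medium. His main theorem states that, for a noncollinear model cloud and positive damping, every trajectory approaches the *set of equilibria*. Its proof rests on the invariant set theorem. We prove the same statement using an integrating factor and the Cauchy–Schwarz inequality. In the frame of the static cloud, the rotational kinetic energy and the total torque each satisfy a *stable first-order linear equation with constant coefficients*. One integration shows that both inputs are square integrable, so both quantities tend to zero. No invariance principle, Barbalat lemma or modified Lyapunov function is needed. Under the same assumptions, we also show briefly that there are either four or infinitely many equilibria, and that every non-optimal one is unstable.

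## 1 Introduction

*Point cloud registration* asks for the rigid motion that best carries one set of 3D points onto another. Given a model $\mathcal X=\{x_i\}_{i=1}^N$, a scene $\mathcal Y=\{y_i\}_{i=1}^N$, correspondences $x_i\leftrightarrow y_i$ and isotropic Gaussian noise of levels $\sigma_i>0$, the maximum likelihood pose solves

$$
\min_{R\in \mathrm{SO}(3),\ p\in\mathbb R^3}\ \sum_{i=1}^N\frac1{\sigma_i^2}\,\|y_i-Rx_i-p\|^2. \tag{1}
$$

Problem (1) has a closed-form solution [8], but it can also be approached by simulation. Yang [14] joined corresponding points by springs whose potential energy is the objective of (1), and added viscous damping. He proved that the resulting rigid body tends to its set of equilibria from every initial state [14, Proposition 4]. That theorem is the subject of this paper. He also conjectured a description of the equilibria, which Yang, Doran and Slotine established for generic configurations [15, Theorem 11]. For convergence itself, the later paper again appeals to Lyapunov theory.

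The difficulty is that the rate of energy loss involves only velocities, while the theorem also asserts that the *torque* vanishes in the limit. The shortest earlier argument we know, used in [14] and for general mechanical systems by Koditschek [9], leaves this step to LaSalle's *invariant set theorem* [10]. Behind that citation, one proves that limit sets are invariant and that the energy is constant on them. One then identifies the largest invariant set on which no energy is lost. There are two usual substitutes. One applies Barbalat's lemma [13] twice, with a uniform continuity check each time. The other adds a cross term to the energy and tunes its coefficient, as in [2, 11].

**Contributions.** Our main contribution is a proof of Yang's theorem, under its original hypotheses, that needs none of these devices. Let $k_i$ be the spring coefficients, $\mu$ the damping coefficient, and $r_i$ the position of particle $i$ relative to the center of mass. With the scene centered, the rotational kinetic energy $K$ and the total torque $\tau$ satisfy, in the scene frame,

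$$
\dot K+2\mu K=\sum_i k_i\,\dot r_i\cdot y_i,\qquad \dot\tau+\mu\tau=\sum_i k_i\,\dot r_i\times y_i .
$$

Integrating the first equation shows that every $\dot r_i$ is square integrable, and solving both equations then gives $K\to0$ and $\tau\to0$. As a secondary contribution, we deduce in a few lines that all non-optimal equilibria are unstable, without a genericity assumption.

Several ingredients are borrowed. Decay of a stable linear system under a square-integrable input is classical [5]. The idea of differentiating a damped equation of motion to obtain a stable first-order equation appears in the work of Attouch, Goudou and Redont [1] on a particle in a Hilbert space. What we add is the observation that, for Yang's rigid body, the scene frame makes this idea work with no gyroscopic remainder, and that one estimate then handles both velocity and torque. Our count of equilibria uses the quaternion eigenvalue problem of Davenport [4] and Horn [8]. The critical points of such objectives are well understood [3, 6], and we claim no novelty for their description.

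Section 2 sets up the system and derives the linear equations. Section 3 proves the theorem and then treats the equilibria. Section 4 works out examples, and Section 5 concludes.

## 2 Dynamical Construction in the Scene Frame

The system is that of [14], with lighter notation. Particle $i$ has mass $m_i=1/\sigma_i^2$, and $M=\sum_i m_i$. Put $\bar x=\sum_i m_ix_i/M$ and $\tilde x_i=x_i-\bar x$, and place the origin at the center of mass of $\mathcal Y$. The inertia matrix $J$ is defined by

$$
J\omega=\sum_i m_i\,\tilde x_i\times(\omega\times\tilde x_i),\qquad\text{so that}\qquad \omega\cdot J\omega=\sum_i m_i\|\omega\times\tilde x_i\|^2 .
$$

As in [14], we assume throughout that the $x_i$ are *not all collinear*. This says exactly that the symmetric matrix $J$ is positive definite, which is needed for the equations of motion to determine $\dot\omega$. Nothing is assumed about the shape of $\mathcal Y$.

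**State space.** A state is $s=(c,R,v,\omega)\in\mathbb R^3\times\mathrm{SO}(3)\times\mathbb R^3\times\mathbb R^3$. Its components are the center of mass of the moving cloud, its orientation, its linear velocity and its body-frame angular velocity. Particle $i$ is at $c+r_i$, where

$$
r_i=R\tilde x_i,\qquad \dot r_i=R(\omega\times\tilde x_i)=(R\omega)\times r_i .
$$

The centering gives

$$
\sum_i m_iy_i=\sum_i m_ir_i=\sum_i m_i\dot r_i=0. \tag{2}
$$

**Forces and torques.** With spring coefficient $k_i=2m_i$ and damping coefficient $\mu>0$, particle $i$ feels the force

$$
f_i=k_i(y_i-c-r_i)-\mu m_i(v+\dot r_i).
$$

By (2), the total force $f=\sum_i f_i$ and the total torque $\tau=\sum_i r_i\times f_i$ are

$$
f=-M(2c+\mu v),\qquad \tau=\sum_i k_i\,r_i\times y_i-\mu L, \tag{3}
$$

where $L=\sum_i m_i\,r_i\times\dot r_i=RJ\omega$ is the angular momentum. The body-frame torque used in [14] is $R^{\mathsf T}\tau$.

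**Dynamics.** Writing $[\omega]_\times$ for the matrix of $x\mapsto\omega\times x$, the system $\dot s=\mathcal F(s)$ consists of the Newton–Euler equations

$$
\dot c=v,\qquad \dot R=R[\omega]_\times,\qquad M\dot v=f,\qquad J\dot\omega+\omega\times J\omega=R^{\mathsf T}\tau. \tag{4}
$$

Its equilibria are the states with $v=\omega=f=\tau=0$. By (3), they form the set

$$
\mathcal E=\Big\{s:\ c=v=\omega=0,\ \ \sum_i k_i\,r_i\times y_i=0\Big\}. \tag{5}
$$

**Proposition 1 (Linear Equations).** *Let $K=\frac12\,\omega\cdot J\omega=\frac12\sum_i m_i\|\dot r_i\|^2$. Along every solution of (4),*

$$
\ddot c+\mu\dot c+2c=0, \tag{6}
$$

$$
\dot K+2\mu K=\sum_i k_i\,\dot r_i\cdot y_i, \tag{7}
$$

$$
\dot\tau+\mu\tau=\sum_i k_i\,\dot r_i\times y_i. \tag{8}
$$

*Proof.* Equation (6) is $M\dot v=f$. For (7), use (4) and then (3):

$$
\dot K=\omega\cdot J\dot\omega=(R\omega)\cdot\tau=\sum_i k_i\big((R\omega)\times r_i\big)\cdot y_i-2\mu K .
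$$

For (8), differentiate the formula for $\tau$ in (3) and note that $\dot L=R(\omega\times J\omega+J\dot\omega)=\tau$. ∎

## 3 Stability Analysis

We need one standard fact about linear equations, which we prove for completeness.

**Lemma 2 (Square-Integrable Input).** *Let $a>0$, and let $w:[0,\infty)\to\mathbb R^d$ be continuously differentiable. If $u=\dot w+aw$ is square integrable, then $w(t)\to0$ as $t\to\infty$.*

*Proof.* For $t\ge T$ we have $w(t)=e^{-a(t-T)}w(T)+\int_T^te^{-a(t-t')}u(t')\,dt'$. By Cauchy–Schwarz,

$$
\|w(t)\|\le e^{-a(t-T)}\|w(T)\|+\Big(\frac1{2a}\int_T^\infty\|u\|^2\Big)^{1/2}.
$$

Let $t\to\infty$ and then $T\to\infty$. ∎

We can now prove the main theorem of [14].

**Theorem 3 (Convergence to Equilibria).** *Let $\mu>0$ and let the $x_i$ be noncollinear.*

*(i) The potential energy $V_p=\sum_i\frac{k_i}2\|y_i-c-r_i\|^2$ equals the objective of (1) under the change of variable $p=c-R\bar x$.*

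*(ii) From every initial state, the solution of (4) exists for all $t\ge0$, and $\operatorname{dist}(s(t),\mathcal E)\to0$. On $\mathcal E$, the total force and torque are zero and the two centers of mass coincide.*

*Proof.* Part (i) holds because $k_i/2=1/\sigma_i^2$ and $c+r_i=Rx_i+p$. The description of $\mathcal E$ is (5).

For the convergence, note first that both roots of $z^2+\mu z+2$ have negative real part. So (6) makes $c$ and $v$ decay exponentially.

The right side of (7) is the time derivative of

$$
U(R)=\sum_i k_i\,(R\tilde x_i)\cdot y_i ,
$$

a bounded function on $\mathrm{SO}(3)$. Integrating (7) gives

$$
K(t)+2\mu\int_0^tK=K(0)+U(R(t))-U(R(0)). \tag{9}
$$

Both terms on the left are nonnegative, so both are bounded. The bound on the first keeps the state in a compact set, so the solution exists for all $t\ge0$. The bound on the second says that every $\dot r_i$ is square integrable. Lemma 2 therefore applies to (7) and to (8), and gives $K\to0$ and $\tau\to0$.

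Thus $c$, $v$, $\omega$ and $\tau$ all tend to zero. By (3) and (5), every subsequential limit of $s(t)$ lies in $\mathcal E$. Since $s(t)$ stays in a compact set, $\operatorname{dist}(s(t),\mathcal E)\to0$. ∎

This completes the proof of the main result. The rest of the paper concerns the set $\mathcal E$ itself. Expanding $V_p$ with (2) gives

$$
V_p=M\|c\|^2-U(R)+\sum_i m_i\big(\|\tilde x_i\|^2+\|y_i\|^2\big). \tag{10}
$$

**Corollary 4 (Global Optimizers).** *The equilibria are the states $(0,R,0,0)$ with $R$ a critical point of $U$. In particular, every global minimizer of $V_p$, taken at rest, is an equilibrium.*

*Proof.* For $b\in\mathbb R^3$, the derivative of $U(e^{\theta[b]_\times}R)$ at $\theta=0$ is $b\cdot\sum_i k_i\,r_i\times y_i$. Comparing with (5) gives the first claim. By (10), the minimizers of $V_p$ are the poses with $c=0$ and $R$ maximizing $U$. ∎

Corollary 5 of [14] also asserts that the minimizer is unique. Noncollinearity does not suffice for that, as Section 4.3 shows, and Theorem 3 does not use uniqueness. We call an equilibrium *spurious* if it does not minimize $V_p$.

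To describe the spurious equilibria, we use the standard parametrization $q\mapsto R(q)$ of $\mathrm{SO}(3)$ by unit quaternions. It is a surjective homomorphism with kernel $\{\pm1\}$ and a local diffeomorphism. The rotation $R(q)$ has angle $180^\circ$ exactly when $q$ has zero real part. The entries of $R(q)$ are quadratic forms in $q$, so, as in [4, 8], there is a symmetric $4\times4$ matrix $Q$ with

$$
U(R(q))=q^{\mathsf T}Qq .
$$

**Proposition 5 (Characterization of Equilibria).** *Let $\mu>0$ and let the $x_i$ be noncollinear.*

*(i) If the eigenvalues of $Q$ are distinct, there is one optimal equilibrium and there are three spurious ones. Any two of the four differ by a rotation of $180^\circ$.*

*(ii) If $Q$ has a repeated eigenvalue, there are infinitely many equilibria.*

*(iii) In either case, every spurious equilibrium is unstable in the sense of Lyapunov.*

*Proof.* The critical points of $q^{\mathsf T}Qq$ on the unit sphere are the unit eigenvectors of $Q$. By Corollary 4, equilibria correspond to pairs $\pm q$ of unit eigenvectors, and the value of $U$ is the eigenvalue. Eigenvectors $q,q'$ with different eigenvalues are orthogonal. The quaternion $q^{-1}q'$ then has real part $q\cdot q'=0$, so $R(q)$ and $R(q')$ differ by $180^\circ$. This proves (i) and (ii).

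For (iii) we use the classical device of starting just below the energy of the equilibrium (compare Chetaev's theorem [7]). Let $q$ be a unit eigenvector with eigenvalue $\lambda<\lambda_{\max}$, and let $q^\star$ be a unit eigenvector for $\lambda_{\max}$. For small $\theta>0$, release the body from rest at $c=0$ with orientation $R(q\cos\theta+q^\star\sin\theta)$. Since $K(0)=0$, equation (9) gives

$$
U(R(t))\ge U(R(0))=\lambda+(\lambda_{\max}-\lambda)\sin^2\theta>\lambda\qquad\text{for all }t\ge0 .
$$

By Theorem 3, the trajectory accumulates at an equilibrium, whose eigenvalue must then exceed $\lambda$. That equilibrium is $180^\circ$ away from $R(q)$, however small $\theta$ is. ∎

## 4 Worked Examples

The following computations relate Proposition 5 to the symmetric and generic cases of [14, Conjecture 6].

### 4.1 Noise-Free Point Clouds

Suppose $\mathcal Y$ is an exact rigid copy of $\mathcal X$. After rotating the scene frame, $y_i=\tilde x_i$. For a unit quaternion $q=(q_0,\xi)$ we have $x\cdot R(q)x=\|x\|^2-2\|\xi\times x\|^2$, so

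$$
Q=U(I_3)\,I_4-4\operatorname{diag}(0,J). \tag{11}
$$

The optimum is therefore unique, and the spurious equilibria are the half-turns about the principal axes of inertia. There are three if the principal moments are distinct, and infinitely many otherwise.

With equal weights, the equilateral triangle and the square studied in [14] each have two equal moments, and hence infinitely many spurious equilibria. A non-square rectangle has only three. In the noise-free case, then, the relevant meaning of "symmetry" is a repeated principal moment.

### 4.2 Generic Point Clouds

Fix $N\ge3$ and the weights. The discriminant of the characteristic polynomial of $Q$ is a polynomial in the coordinates of the points. To see that it is not identically zero, take a noncollinear planar cloud and transform it linearly so that $\sum_i m_i\tilde x_i\tilde x_i^{\mathsf T}=\operatorname{diag}(2,1,0)$. Then $J=\operatorname{diag}(1,2,3)$, and for $y_i=\tilde x_i$ the matrix (11) has distinct eigenvalues. Hence Proposition 5(i) applies to Lebesgue-almost every pair of clouds.

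### 4.3 Non-Unique Optimizers

Let the $x_i$ be the six points $\pm e_1,\pm e_2,\pm e_3$, with $\sigma_i=1$ and $y_i=-x_i$. Then $U(R)=-4\operatorname{tr}R$, which every half-turn maximizes. So (1) has infinitely many solutions although neither cloud is collinear. Complete criteria for uniqueness are given in [3, 12].

## 5 Conclusions

In Yang's system the damping torque is a constant multiple of the angular momentum. In the scene frame, the total torque therefore obeys a stable linear equation, as does the rotational kinetic energy. Convergence to the set of equilibria follows from one integration and one estimate used twice, for every noncollinear model cloud, every positive damping coefficient and every initial state. Together with the quaternion eigenvalue problem, the same integration shows that every spurious equilibrium is unstable. Exceptional trajectories, such as those starting at a spurious equilibrium, still fail to reach an optimum.
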